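# An Elementary Proof of Duality for Robust Simulation with Likelihood Ratio Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust simulation evaluates a stochastic system under the least favorable input distribution in an ambiguity set. Hu and Hong (2015) showed that, when this set is defined by a band and finitely many $\phi$-divergence constraints on the likelihood ratio, the worst-case expectation equals the minimum of a finite-dimensional convex program. Their proof relies on a duality theorem in a function space and an interchange theorem for normal integrands. We give a short proof that uses neither. It works with likelihood ratios that take finitely many values, obtains each multiplier from an infimum of ratios, and ends with one application of monotone convergence. As in the original, the divergence bounds are positive, the band contains 1 in its interior, and the nominal mean exists (we allow it to be $+\infty$). The proof covers unbounded outputs, infinite optimal values and attainment of the dual minimum.

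## 1 Introduction

The output of a simulation model is only as reliable as the input distribution that drives it. In practice the modeler has a nominal distribution $P_0$, fitted to data or chosen by judgment, and must allow for the true distribution being different. The robust simulation (RS) approach of Hu and Hong (2015) does so by reporting the worst performance over an ambiguity set. The set restricts the likelihood ratio (LR) with respect to $P_0$ to a band and bounds several of its $\phi$-divergences. Their main result, Theorem 2, converts the worst-case expectation into a convex program with one variable for each divergence and one more for normalization. Their formulas for probabilities and value-at-risk (VaR) are derived from it. We follow the numbering of the 2015 manuscript; see also Hu and Hong (2022).

Formulas of this kind have a substantial literature. Work on the version in which the divergence is a penalty includes Ben-Tal and Teboulle (2007) and Černý et al. (2026). Work on divergence constraints includes Ben-Tal et al. (2013) for finite sample spaces, Ahmadi-Javid (2012) for bounded outputs, Shapiro (2017), and Kuhn et al. (2024, Theorem 4.15).

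On a general sample space, the usual proof imports two theorems. The first supplies Lagrange multipliers, and for this Hu and Hong use the theory of quasi relative interiors of Borwein and Lewis (1992). The second moves a supremum inside an expectation. For this they follow Ben-Tal and Teboulle (2007) in using the interchange theorem for normal integrands (see Rockafellar and Wets 1998, Theorem 14.60).

Several authors have sought lighter arguments. The closest work for our problem is Breuer and Csiszár (2016), who handle integrable outputs with convex duality in $\Re$ and $\Re^2$. They treat one strictly convex divergence and draw on known results about minimizing integral functionals under moment constraints. Zhang et al. (2022) prove the analogous Wasserstein duality by a univariate Legendre transform, with the interchange as a separate hypothesis. Shekhar and Agrawal (2026) treat a related minimum-divergence problem by discretizing the sample space and passing to the limit in the dual problems.

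In this paper we prove the theorem of Hu and Hong from elementary properties of convex functions and the monotone convergence theorem. We seek multipliers that are valid only for LRs with *finitely many values*. For such LRs the constraints can be removed one at a time by mixing two points. These LRs are also enough to recover the dual objective, and weak duality then extends the bound to all other LRs.

Both devices are classical. The two-point argument is the one-dimensional step in the proof of the Hahn–Banach theorem (Rudin 1991, Theorem 3.2), and induction on the constraints is familiar from algebraic proofs of Farkas' lemma (e.g., Bartl 2008). Running maxima and monotone convergence appear inside proofs of general interchange rules (e.g., Bùi and Combettes 2023). Our contribution is to combine them on a class of LRs for which the surrounding theory is unnecessary.

Section 2 sets up the problem. Section 3 states the theorem and compares its proof with earlier ones. Section 4 recovers the worst-case probability and VaR, and Section 5 concludes. The proofs are in the Appendix, where A.1–A.4 form the entire proof of the main theorem.

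## 2 Robust Simulation Formulation

Let $P_0$ be a probability measure on an arbitrary measurable space, and write $\mathrm E$ for expectation under $P_0$. The simulation output is a real random variable $H$. We use the convention $0\cdot\infty=0$.

**Assumption 1.**

(i) The band satisfies $0\le a<1<b\le\infty$.

(ii) For $i=1,\dots,m$, we have $0<\eta_i<\infty$, and $\phi_i:[0,\infty)\to(-\infty,+\infty]$ is convex, is finite on $(0,\infty)$, and satisfies $\phi_i(1)=0$.

(iii) The nominal mean $\mathrm E[H]$ exists in $(-\infty,+\infty]$.

Parts (i) and (ii) are the model of Hu and Hong (2015, Sections 1 and 2.2). Part (iii) is implicit there, since the nominal mean is the quantity that the simulation estimates. We do not assume that $\phi_i$ is smooth, strictly convex, superlinear, or finite at zero.

Let $I=[a,b]\cap\Re$. In terms of the LR $L=dP/dP_0$, the ambiguity set is

$$\mathbb L=\{L:\ L\text{ is an }I\text{-valued random variable},\ \ \mathrm E[L]=1,\ \ \mathrm E[\phi_i(L)]\le\eta_i,\ i=1,\dots,m\}.$$

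Each $\phi_i$ lies above an affine function, so $\phi_i(L)$ is integrable for every $L\in\mathbb L$. The RS problem is to find

$$V=\sup_{L\in\mathbb L}\mathrm E[HL]. \tag{1}$$

If some $\mathrm E[HL]$ has the form $\infty-\infty$, it may be assigned any value. The proof shows that this choice does not affect $V$.

## 3 Expectation Performance Measure

For $s,\lambda\in\Re$ and $\alpha\in\Re^m$ with $\alpha\ge0$, define

$$\Psi(s,\alpha)=\sup_{t\in I}\Big\{st-\sum_{i=1}^m\alpha_i\phi_i(t)\Big\},\qquad D(\lambda,\alpha)=\mathrm E[\Psi(H+\lambda,\alpha)]+\sum_{i=1}^m\alpha_i\eta_i-\lambda. \tag{2}$$

The function $\Psi$ is nondecreasing in $s$, hence measurable in $s$, and taking $t=1$ gives $\Psi(s,\alpha)\ge s$. Thus $D(\lambda,\alpha)$ is well defined in $(-\infty,+\infty]$. Our goal is to show that $V$ is the minimum of $D$.

Let $\mathbb S$ be the convex set of random variables that take finitely many values, all in $(a,b)$, and let

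$$V_{\mathbb S}=\sup_{L\in\mathbb L\cap\mathbb S}\mathrm E[HL].$$

The constant 1 belongs to $\mathbb L\cap\mathbb S$, so $V_{\mathbb S}\ge\mathrm E[H]$. When $H$ is integrable and $L\in\mathbb S$, every term of the Lagrangian

$$\ell(\lambda,\alpha,L)=\mathrm E[HL]+\sum_{i=1}^m\alpha_i\big(\eta_i-\mathrm E[\phi_i(L)]\big)+\lambda\big(\mathrm E[L]-1\big)$$

is finite. We first show how to remove a single constraint.

**Lemma 1.** *Let $f$ and $g$ be real-valued concave functions on a convex set $C$. Suppose that $g>0$ somewhere and that $f\le0$ wherever $g\ge0$. Then $f+\gamma g\le0$ on $C$, where*

$$\gamma=\inf\{-f(x)/g(x):\ x\in C,\ g(x)>0\}\in[0,\infty).$$

Using the lemma once for each divergence and once for the normalization produces all the multipliers.

**Proposition 1.** *Suppose that Assumption 1 holds, $H$ is integrable and $V_{\mathbb S}<\infty$. Then there are $\lambda^*\in\Re$ and $\alpha^*\ge0$ such that $\ell(\lambda^*,\alpha^*,L)\le V_{\mathbb S}$ for all $L\in\mathbb S$.*

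The next proposition says that $\mathbb S$ is large enough to recover the dual objective.

**Proposition 2.** *Suppose that Assumption 1 holds and $H$ is integrable. Then $\sup_{L\in\mathbb S}\ell(\lambda,\alpha,L)=D(\lambda,\alpha)$ for all $\lambda\in\Re$ and $\alpha\ge0$.*

Together with weak duality, the two propositions give the chain

$$V_{\mathbb S}\ \le\ V\ \le\ D(\lambda^*,\alpha^*)\ =\ \sup_{L\in\mathbb S}\ell(\lambda^*,\alpha^*,L)\ \le\ V_{\mathbb S}. \tag{3}$$

This leads to the main theorem.

**Theorem 1** (Hu and Hong 2015, Theorem 2, with attainment). *Under Assumption 1,*

$$\sup_{L\in\mathbb L}\mathrm E[HL]=\min_{\lambda\in\Re,\ \alpha\ge0}\Big\{\mathrm E[\Psi(H+\lambda,\alpha)]+\sum_{i=1}^m\alpha_i\eta_i-\lambda\Big\}. \tag{4}$$

*The minimum is attained. The common value, which may be $+\infty$, also equals $V_{\mathbb S}$.*

**Remark 1.** The two intermediate results of Hu and Hong follow as well. By (2), $\ell(\lambda,\alpha,L)\le D(\lambda,\alpha)$ for every $I$-valued $L$ at which $\ell$ is defined. Hence the supremum in Proposition 2 is unchanged when taken over all such $L$, which is their Proposition 1. With this identity, (4) says that there is no Lagrangian duality gap and that the dual optimum is attained, which is their Theorem 1.

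**Remark 2.** Positivity of the $\eta_i$ cannot be dropped. Take the Kullback–Leibler divergence with $\eta=0$, $I=[0,\infty)$ and a lognormal $H$. Then $V=\mathrm E[H]$, while $D\equiv+\infty$. Assumption 1(iii), in contrast, is a convenience. Appendix A.6 shows that (4) holds without it whenever $HL$ is integrable for at least one $L\in\mathbb L$.

### 3.1 Comparison with Earlier Proofs

Our proof keeps the usual outline of finding multipliers and then maximizing pointwise. It simplifies the argument in three places.

First, the multipliers require no duality or separation theorem. The original proof needs a topology on the LRs and a constraint qualification in that space. One can instead perturb the $m+1$ constraints, prove that the value function is concave and finite near the origin, and invoke the existence of a supergradient. Lemma 1 replaces either route with one convex combination of two points, and its positivity hypothesis is checked on constant LRs.

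Second, the interchange requires no normal integrands, decomposable spaces or measurable selection theorem. The only selection made is the largest of $n$ numbers.

Third, the restriction to $\mathbb S$ needs no separate justification, because (3) begins and ends with $V_{\mathbb S}$. We never approximate a feasible LR by other feasible LRs. The multipliers are also fixed before monotone convergence is applied, so there is no sequence of dual solutions to control, as there would be after discretizing the sample space.

## 4 Probability and Value-at-Risk Performance Measures

The worst-case formulas for the other two performance measures now have elementary proofs too. Let $\mathbb P$ be the set of distributions whose LR belongs to $\mathbb L$. For $y\in[0,1]$, put

$$Z(\lambda,\alpha,y)=y\Psi(1+\lambda,\alpha)+(1-y)\Psi(\lambda,\alpha)+\sum_{i=1}^m\alpha_i\eta_i-\lambda,\qquad v^*(y)=\inf_{\lambda\in\Re,\ \alpha\ge0}Z(\lambda,\alpha,y).$$

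For $q\in(0,1]$, let $\mathrm{VaR}_{q,P}(H)=\inf\{v\in\Re:P(H\le v)\ge q\}$, with $\inf\emptyset=+\infty$.

**Corollary 1** (Hu and Hong 2015, Theorems 3 and 5). *Suppose that Assumptions 1(i) and 1(ii) hold. For every event $A$,*

$$\sup_{P\in\mathbb P}P(A)=v^*(P_0(A)).$$

*For every real random variable $H$ and every $\beta\in(0,1)$,*

$$\sup_{P\in\mathbb P}\mathrm{VaR}_{1-\beta,P}(H)=\mathrm{VaR}_{1-\beta_l,P_0}(H),\qquad\text{where }\beta_l=\sup\{y\in[0,1]:v^*(y)\le\beta\}.$$

The deduction from Theorem 1 is essentially that of Hu and Hong. We include it in Appendix A.5.

## 5 Conclusions

Under Assumption 1, the duality theorem for RS follows from a two-point inequality for concave functions and one monotone limit. The argument treats the band and any finite number of divergences together, gives the optimal multipliers through successive infima of ratios, and shows that LRs with finitely many values approach the worst case. Like the original theorem, it concerns static models with distributions absolutely continuous with respect to $P_0$, and it does not assert that a worst-case distribution exists.

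## A Appendix

### A.1 Proof of Lemma 1

*Proof.* The ratios defining $\gamma$ are nonnegative and there is at least one, so $0\le\gamma<\infty$. Let $y\in C$. The inequality $f(y)+\gamma g(y)\le0$ holds by the definition of $\gamma$ if $g(y)>0$, and by hypothesis if $g(y)=0$.

Suppose $g(y)<0$. For any $x$ with $g(x)>0$, set $r=-g(y)/g(x)>0$ and $z=(y+rx)/(1+r)\in C$. Concavity gives $(1+r)g(z)\ge g(y)+rg(x)=0$. Therefore

$$0\ \ge\ (1+r)f(z)\ \ge\ f(y)+rf(x)\ =\ f(y)+\frac{-f(x)}{g(x)}\,g(y).$$

Now let $-f(x)/g(x)$ approach $\gamma$. □

### A.2 Proof of Proposition 1

*Proof.* On $\mathbb S$, define the real-valued concave functions $f_0(L)=\mathrm E[HL]-V_{\mathbb S}$ and $g_i(L)=\eta_i-\mathrm E[\phi_i(L)]$. The sets

$$C_j=\{L\in\mathbb S:\ \mathrm E[L]=1,\ g_i(L)\ge0\text{ for all }i>j\},\qquad j=0,\dots,m,$$

are convex and contain the constant 1. By the definition of $V_{\mathbb S}$, we have $f_0\le0$ on $C_0$.

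Suppose $f_{j-1}$ is concave on $\mathbb S$ and nonpositive on $C_{j-1}=\{L\in C_j:g_j(L)\ge0\}$. Since $g_j(1)=\eta_j>0$, Lemma 1 gives $\alpha_j^*\ge0$ such that $f_j=f_{j-1}+\alpha_j^*g_j$ is nonpositive on $C_j$. This function is again concave on $\mathbb S$. After $m$ steps, $f_m(L)\le0$ for all $L\in\mathbb S$ with $\mathrm E[L]=1$.

The set $\{L\in\mathbb S:f_m(L)>0\}$ is convex, so the means of its members form an interval, possibly empty, that omits 1. Hence there is a sign $\sigma\in\{-1,1\}$ such that $f_m\le0$ wherever $g(L):=\sigma(\mathrm E[L]-1)\ge0$. Since $a<1<b$, the function $g$ is positive at some constant in $\mathbb S$. Lemma 1 gives $\gamma$ with $f_m+\gamma g\le0$ on $\mathbb S$. This is the assertion, with $\lambda^*=\sigma\gamma$. □

### A.3 Proof of Proposition 2

*Proof.* Consider the random concave function $u(t)=(H+\lambda)t-\sum_i\alpha_i\phi_i(t)$ on $I$. After canceling the constant $\sum_i\alpha_i\eta_i-\lambda$, the assertion reads

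$$\sup_{L\in\mathbb S}\mathrm E[u(L)]=\mathrm E\Big[\sup_{t\in I}u(t)\Big].$$

The inequality "$\le$" is immediate.

For the converse, list the rationals in $(a,b)$ as $t_1=1,t_2,\dots$. For any $t\in I$, the list contains points $\theta t+(1-\theta)$ with $\theta\in(0,1)$ arbitrarily close to 1. At these points $u$ is at least $\theta u(t)+(1-\theta)u(1)$. Thus $\sup_k u(t_k)=\sup_{t\in I}u(t)$.

Let $L_n$ be the first of $t_1,\dots,t_n$ at which $u$ is largest. It is determined by finitely many comparisons of random variables, so $L_n\in\mathbb S$. The sequence $u(L_n)=\max_{k\le n}u(t_k)$ increases from the integrable variable $H+\lambda$ to $\sup_{t\in I}u(t)$. Monotone convergence gives "$\ge$". □

### A.4 Proof of Theorem 1

*Proof.* Let $L\in\mathbb L$, $\lambda\in\Re$ and $\alpha\ge0$. By (2),

$$HL\le\Psi(H+\lambda,\alpha)+\sum_{i=1}^m\alpha_i\phi_i(L)-\lambda L\quad\text{almost surely}.$$

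If $D(\lambda,\alpha)<\infty$, the right side is integrable with mean at most $D(\lambda,\alpha)$, so $\mathrm E[HL]$ is well defined and obeys the same bound. Consequently $V_{\mathbb S}\le V\le D(\lambda,\alpha)$ for all $\lambda\in\Re$ and $\alpha\ge0$.

If $V_{\mathbb S}=\infty$, all these quantities are infinite and the theorem holds. Otherwise $\mathrm E[H]\le V_{\mathbb S}<\infty$, so $H$ is integrable, and Propositions 1 and 2 give $D(\lambda^*,\alpha^*)\le V_{\mathbb S}$. □

### A.5 Proof of Corollary 1

*Proof.* The first formula is Theorem 1 applied to the indicator of $A$.

For the second, note that $Z(\lambda,\alpha,y)\ge y$ because $\Psi(s,\alpha)\ge s$. Also, $Z(-1,0,y)\le1$ and $Z(0,0,0)=0$. Hence $y\le v^*(y)\le1$ and $v^*(0)=0$. On $(0,1)$, each $Z(\lambda,\alpha,\cdot)$ is either identically $+\infty$ or affine and nondecreasing. So $v^*$ is nondecreasing and concave there, and therefore continuous there. It follows that $\{y:v^*(y)\le\beta\}=[0,\beta_l]$, with $\beta_l\le\beta$.

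For every $v\in\Re$, right continuity of distribution functions and the first formula now give

$$\begin{aligned}
\sup_{P\in\mathbb P}\mathrm{VaR}_{1-\beta,P}(H)\le v
&\iff \sup_{P\in\mathbb P}P(H>v)\le\beta\\
&\iff P_0(H>v)\le\beta_l
\iff \mathrm{VaR}_{1-\beta_l,P_0}(H)\le v. \qquad\square
\end{aligned}$$

### A.6 Proof of the Extension in Remark 2

*Proof.* Suppose that Assumptions 1(i) and 1(ii) hold and that $H\bar L$ is integrable for some $\bar L\in\mathbb L$. With $u$ as in A.3, $\Psi(H+\lambda,\alpha)$ dominates the integrable variable $u(\bar L)$, so $D$ is still well defined in $(-\infty,+\infty]$.

Replace $\mathbb S$ by the set of $I$-valued $L$ for which $L$, $HL$ and all $\phi_i(L)$ are integrable. This set contains $\bar L$, so $V_{\mathbb S}>-\infty$. It is convex because each $\phi_i$ is convex and has an affine minorant. Only the uses of constant LRs in A.2 and A.3 need to change. Let $B_n=\{|H|\le n\}$.

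For A.2, let $L^{n,c}\in\mathbb S$ equal $c\in(a,b)$ on $B_n$ and $\bar L$ elsewhere. The numbers $c_n=\mathrm E[\bar L\mid B_n]$, defined for large $n$, tend to 1. We have $\mathrm E[L^{n,c_n}]=1$ and

$$\mathrm E[\phi_i(L^{n,c_n})]=\phi_i(c_n)P_0(B_n)+\mathrm E[\phi_i(\bar L)\mathbf 1_{B_n^c}]\to0.$$

So for a large $n$, all $g_i$ are positive at $L^{n,c_n}$, which takes the place of the constant 1. Moving $c$ to either side of $c_n$ gives means on either side of 1.

For A.3, let $L_n$ be the first maximizer of $u$ among $\bar L,t_1,\dots,t_n$ on $B_n$, and let $L_n=\bar L$ elsewhere. Then $L_n\in\mathbb S$ and $u(\bar L)\le u(L_n)\uparrow\sup_{t\in I}u(t)$, so monotone convergence applies.

The inequalities $V_{\mathbb S}\le V\le D(\lambda,\alpha)$ in A.4 are unchanged. They give (4) if $V_{\mathbb S}=\infty$, and (3) gives it otherwise. □
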